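# The Communication Complexity of Set Membership Estimation for Networked Linear Systems with Convexly Coupled Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much communication set membership estimation (SME) needs when several agents observe a linear system whose disturbances are jointly bounded by a convex set. For every convex body and every partition of the state, we give a formula $d(k,T)$ for the diameter of the guaranteed uncertainty set obtainable from $T$ samples and $k$ bits. An event-triggered SME attains it within a factor $O(\log^2T)$. No interactive protocol improves on it by more than a constant, even for dynamically decoupled subsystems. For the Euclidean ball and $n$ scalar agents, $d(k,T)\asymp T^{-2/(n+1)}k^{-(n-1)/(n+1)}$. In general, the rate $1/T$ requires either no communication or $\Omega(T)$ bits. We also determine the tradeoff for point estimators. The proofs are in the Appendix.

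## I. Introduction

Bounded disturbances can make system identification much faster. Least squares estimation (LSE) learns $x_{t+1}=A^*x_t+B^*u_t+w_t$ at rate $T^{-1/2}$ [1]. SME retains all parameters consistent with a known bound $w_t\in\mathbb W$. When $\mathbb W$ is a box whose faces are visited often enough, SME converges at rate $\tilde O(1/T)$ [2], which is optimal [3]. Its output always contains the true system, as robust adaptive control requires [4].

Xu and Li [5] extend the analysis to convex $\mathbb W$, motivated by buildings in which the heat loads of different zones are coupled. Their bound depends on the probability $p_w(\epsilon)$ of a slice of $\mathbb W$ of thickness $\epsilon$. For uniform noise, it gives $\tilde O(1/T)$ on polytopes and $\tilde O(T^{-2/(n+1)})$ on the Euclidean ball in $\mathbb R^n$.

Passing from boxes to convex sets has a cost that sample counts do not show. LSE and box-constrained SME separate by rows, so each zone can identify itself from its own measurements. For general $\mathbb W$, checking one constraint requires the residuals of all zones. This raises the question of whether the fast rate survives when the data are not pooled.

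**Contributions.** We answer this question for every convex body, every partition into subsystems, and budgets from polylogarithmic to linear in $T$.

- We construct an event-triggered SME (Theorem 1) and prove a matching lower bound for all interactive protocols (Theorem 2).
- We show that the rate $1/T$ is either available locally or costs a constant number of bits per sample (Corollary 1).
- We determine the tradeoff when only a point estimate is required (Theorem 4). On a Euclidean ball with at least four scalar agents, polynomially many bits are needed to improve on the order of LSE's error.

The slice-based rate of [5] for the Euclidean ball appeared loose in their simulations. It turns out to be the optimal rate for guaranteed sets under polylogarithmic communication. Our main tool is a comparison inequality for interactive protocols on dependent inputs (Theorem 3).

**Related works.** Classical SME rates appear in [6], [7], and recent extensions treat bilinear and analytic systems [8], [9]. None of these analyses limits communication.

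In distributed statistics, the centralized rate for a uniform location model needs only polylogarithmic communication when machines hold different samples [10]. Here the agents hold different coordinates of the same samples. Interactive bounds for this kind of split are known for correlation estimation [11] and smooth density estimation [12]. For strictly positive laws on finite alphabets, zero-rate inference is governed by the marginals [13]. Theorem 3 is a quantitative counterpart for laws with different supports. To our knowledge, the tradeoff for SME has not been studied.

Our proof uses the conditional-information direct sum of [14]. An advantage bound linear in the number of bits was proved for set disjointness in [15]. Lemma 3 is a form of the conductance bound for coordinate hit-and-run [16], and we include a short proof. The covering argument in Lemma 2 follows [2], [5].

**Notations.** Let $\|\cdot\|$ be the Euclidean norm and $\mathbb B$ its unit ball. Diameters of matrix sets use the Frobenius norm. A superscript $i$ denotes agent $i$'s block of a vector, rows of a matrix, projection of a set, or marginal of a density. The other blocks of $x$ form $x^{-i}$. We write $x\pm v\in K$ if both points lie in $K$, and $x\pm v\notin K$ otherwise. Let $H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$. Constants $c,C>0$ may depend on $\mathbb W$, the dimensions, and the constants in the assumptions, but never on $k$ or $T$. A tilde on $O$ or $\Theta$ hides logarithmic factors.

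**Mathematical preliminaries.** We use two standard facts [17]. By Brunn's principle, the $n$-th root of the volume of parallel $n$-dimensional sections of a convex body is concave where the sections are nonempty. By Prékopa's theorem, marginals of log-concave functions are log-concave. A function is *additive* if it has the form $a(x)=\sum_i a_i(x^i)$.

## II. Problem Formulation

Consider the system
$$x_{t+1}=\theta^*z_t+w_t,\qquad 0\le t<T,\tag{1}$$
where $z_t$ collects the states and inputs. The state space $\mathbb R^n=\prod_{i=1}^N\mathbb R^{n_i}$ is divided among $N\ge2$ agents. Agent $i$ records $x^i_{t+1}$ and a fixed subset of the entries of $z_t$, and its rows $\theta^{*i}$ are supported on that subset. Let $\mathcal P\ni\theta^*$ be the set of matrices with this pattern and $\|\theta\|_F\le b_\theta$.

**Definition 1 (Protocol).** In a *$k$-bit protocol*, the agents write at most $k$ bits on a public blackboard after collecting their records. The blackboard determines who writes next. Shared randomness and any number of rounds are allowed. Agent $i$ then uses the blackboard and its own record to output a set $\hat\Theta^i$, or a point, for its rows.

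The protocol is *sound* if $\theta^i\in\hat\Theta^i$ for all $i$ whenever the records are consistent with $\theta\in\mathcal P$ and some disturbances in $\mathbb W$.

Soundness is the usual SME guarantee. One sound protocol with no communication is *local SME*:
$$\Theta^i_{\rm loc}=\{\theta^i\in\mathcal P^i:\ x^i_{t+1}-\theta^iz_t\in\mathbb W^i\ \text{ for all }t<T\}.$$

**Assumptions.** Let $\mathcal F_t=\sigma\{w_0,\dots,w_{t-1},z_0,\dots,z_t\}$.

**Assumption 1 (Convexly supported noise).** The set $\mathbb W$ is a known convex body. Each $w_t$ is independent of $\mathcal F_t$, has mean zero, and has a density $f$ supported on $\mathbb W$, with $b_w^{-1}\le f\cdot{\rm vol}(\mathbb W)\le b_w$ there.

**Assumption 2 (Bounded and signed excitation).** Almost surely $\|z_t\|\le b_z$. There are $m\ge1$ and $\sigma_z,p_z>0$ such that $\mathbb P(\zeta^\top z_{t+m}\ge\sigma_z\mid\mathcal F_t)\ge p_z$ for all $t$ and all unit vectors $\zeta$.

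The agents know these constants but need not know $f$. Assumption 2 is a signed version of the small-ball condition of [1]. It holds under stabilizing linear feedback with bounded, centered, nondegenerate i.i.d. exploration. Indeed, $z_{t+m}$ is then a bounded, centered, nondegenerate vector independent of $\mathcal F_t$, plus a term exponentially small in $m$.

**Definition 2 (The rate function).** Let $\nu$ be the uniform law on $\mathbb W$, and let $\mathbb W_v=\{x:x\pm v\in\mathbb W\}$. Define
$$q_i(v)=\nu\{x:x^i\notin\mathbb W_v^i\},\qquad q=\max_iq_i,\qquad D_\beta=\{v:q(v)\le\beta\}.$$
For $1\le k\le T/2$, set
$$d(k,T)=\frac1k\max\{\|v\|:v\in D_{k/T}\}.\tag{2}$$

Thus $q_i(v)$ is the probability that agent $i$ can deduce $x\pm v\notin\mathbb W$ from its own block. We also use
$$e_i(y)=\nu\{x:x^i\pm y\notin\mathbb W^i\},$$
which governs local SME and satisfies $e_i(v^i)\le q_i(v)$.

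**Example 1 (Scalar agents).** If $n_i=1$, the event defining $q_i(v)$ is a union of two slices in the sense of [5], both perpendicular to the $i$-th axis.

**Example 2 ($\ell_s$ balls).** Say that $\mathbb W$ has *exponent* $p$ if every marginal of $\nu$ has density comparable to ${\rm dist}(y,\partial\mathbb W^i)^{p-1}$ on $\mathbb W^i$. For scalar agents, the coordinate slices then have $p_w(\epsilon)\asymp\epsilon^p$. For the $\ell_s$ ball with blocks of equal size $n_0$, the marginal is proportional to $(1-\|y\|_s^s)^{(n-n_0)/s}$. Hence $p=1+(n-n_0)/s$, and $p=1$ for a box.

## III. Convergence Rate under a Communication Budget

The protocol transmits only those samples that some agent recognizes as extreme. For a large constant $C_1$, put
$$\ell=\frac{k}{C_1\log T},\qquad \beta=\frac\ell T,\qquad U_i=\{y:e_i(y)\le\beta\},\qquad a_0=2+\frac{b_z}{\sigma_z}.$$
The set $D_\beta$ is a symmetric convex body (Lemma 1). Choose $V\subset\partial D_\beta$ with $|V|\le(1+8n)^n$ and $\partial D_\beta\subseteq V+\frac1{4n}D_\beta$. Let $K_i=\bigcap_{v\in V}\mathbb W_v^i$.

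1. **Local fit.** Agent $i$ picks $\tilde\theta^i\in\Theta^i_{\rm loc}$ and computes $\tilde w_t^i=x^i_{t+1}-\tilde\theta^iz_t$.
2. **Trigger.** It announces the times at which $\tilde w^i_t+a_0U_i\not\subseteq K_i$, stopping after $C\ell$ announcements.
3. **Exchange.** All agents broadcast their measurements at the announced times. They round them to values $\bar x_{t+1},\bar z_t$ that determine each residual within $T^{-2}/2$, uniformly over $\mathcal P$. Samples outside the assumed bounds are discarded.
4. **Output.** Agent $i$ outputs its projection of
$$\hat\Theta=\{\theta\in\mathcal P:\ {\rm dist}(\bar x_{t+1}-\theta\bar z_t,\mathbb W)\le T^{-2}/2\ \text{ for all exchanged }t\}.$$

**Theorem 1.** *Under Assumptions 1 and 2, let $C\log^2T\le k\le T/2$. The protocol is sound and uses at most $k$ bits. With probability at least $1-1/T$, every $\theta\in\hat\Theta$ satisfies*
$$(\theta-\theta^*)\mathbb B\subseteq\frac{C\log^2T}{k}D_{k/T}.\tag{3}$$
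*In particular, ${\rm diam}(\hat\Theta)\le C\,d(k,T)\log^2T$.*

**On the form of the rate.** Local triggering selects about $k$ samples that lie within a displacement $v\in D_{k/T}$ of the boundary. Examining them jointly finds one that is about $k$ times closer. These two gains account for the two factors in (2).

## IV. Matching Lower Bounds

### A. Optimality among Sound Protocols

A lower bound must restrict the sensing pattern, since agents who measure everything need not communicate. Consider
$$x_{t+1}=A^*x_t+b^*u_t+\eta_t+w_t,\qquad x_0=0.\tag{4}$$
Here $u_t\in[-1,1]$ is measured by everyone, and $\eta_t^i$ is a local input measured by agent $i$. The sequences $u,\eta,w$ are independent, and $\theta^*=(A^*,b^*,I)$ satisfies $\|\theta^*\|_F\le b_\theta-1$. We treat two networks.

- **(a) Decoupled dynamics.** The matrix $A^*$ is block diagonal, and agent $i$ measures only $x^i,u,\eta^i$.
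- **(b) Public states.** The matrix $A^*$ is arbitrary, every agent also measures the whole state, and the entries of $\eta$ are i.i.d. standard Laplace variables.

**Theorem 2.** *Under Assumption 1, consider either network and let $1\le k\le T/2$. Every sound $k$-bit protocol satisfies*
$$\mathbb P\Big(\max_i{\rm diam}(\hat\Theta^i)\ge c\,d(k,T)\Big)\ge0.9.$$

**On the scope of the bound.** Theorem 2 holds for each fixed system and noise density. Network (a) satisfies Assumption 2 when $A^*$ is stable and the inputs are bounded, centered, nondegenerate and i.i.d. Theorems 1 and 2 then match within $O(\log^2T)$. Network (b) has unbounded inputs, so it lies outside Theorem 1. It shows that sharing all states does not remove the obstruction.

**Corollary 1 (No communication or linear communication).** *Under Assumptions 1 and 2, the following dichotomy holds.*

*(i) If $e_i(y)\ge c\|y\|$ near $0$ for every $i$, then local SME has diameter at most $2M/T$ with probability at least $1-Ce^{-cM}$, for $1\le M\le cT$.*

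*(ii) Otherwise, for every $M$ there is $\beta>0$ such that, for all large $T$, every sound protocol for network (a) with at most $\beta T$ bits outputs a set of diameter at least $M/T$ with probability at least $0.9$.*

For scalar agents, case (i) holds exactly when $\mathbb W$ has a facet perpendicular to each coordinate axis.

### B. A Comparison Inequality for Protocols

Fix $0<r_0<R_0$ and $b\ge1$. Call a convex body $K$ *admissible* if $[-r_0,r_0]^n\subseteq K\subseteq[-R_0,R_0]^n$. Call a density *admissible* if it lies between $b^{-1}\mathbf 1_K$ and $b\mathbf 1_K$ for such a body.

**Theorem 3.** *Let $P_t,Q_t$ be admissible densities, and let $\Delta_t^i$ be the $i$-th marginal of $|P_t-Q_t|$. Suppose agent $i$ observes $(X^i_t)_{t<T}$. For every $k$-bit protocol and $0<\lambda\le1/4$, the total variation distance between the blackboard laws under $\prod_tP_t$ and $\prod_tQ_t$ is at most*
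$$C\Bigg(k\lambda+\sum_{t,i}\int(\Delta^i_t-\lambda P^i_t)_++\Big(\sum_{t,i}H^2(P^i_t,Q^i_t)\Big)^{1/2}\Bigg).\tag{5}$$
*Here $C$ depends only on $n,r_0,R_0,b$.*

**On Inequality (5).** The last term is the information available locally. The middle term counts discrepancies that an agent can locate on its own. All remaining discrepancies yield an advantage of at most $C\lambda$ per bit, however large $T$ is. To prove Theorem 2, we remove a boundary layer from the noise law and then repair its marginals, so that all three terms are small.

## V. Point Estimation and Explicit Rates

Without soundness, the agents can also use statistical information in their marginals. Suppose that $f$ is known, log-concave, and Lipschitz on $\mathbb W$. This includes uniform and truncated Gaussian noise. Define
$$h_i(y)=-\log\int\sqrt{f^i(x)f^i(x-y)}\,dx,\qquad E_i=\{y:h_i(y)\le1/T\},$$
$$r(k,T)=\max\{\|v\|:\ kv\in D_{k/T},\ v^i\in E_i\text{ for all }i\}.$$
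By Prékopa's theorem, $h_i$ is convex. It is also even and nonnegative, with $h_i(0)=0$.

**Theorem 4.** *Let Assumption 1 hold with such an $f$.*

*(i) Under Assumption 2 and for $C\log^2T\le k\le T/2$, some $k$-bit protocol achieves $\|\hat\theta-\theta^*\|_F\le C\,r(k,T)\log^2T$ with probability at least $1-2/T$.*

*(ii) In network (a), for $1\le k\le T/2$, there are two values of $b^*$ such that every $k$-bit protocol has error at least $c\,r(k,T)$ with probability at least $0.4$ under one of them.*

**Corollary 2.** *If $\mathbb W$ has exponent $p$, then*
$$d(k,T)\asymp\frac1T\Big(\frac Tk\Big)^{1-1/p},\qquad r(k,T)=\tilde\Theta\big(\min\{T^{-1/2},d(k,T)\}\big).$$

**Convergence rates for Example 2.** With $n$ scalar agents, we obtain the following orders.

| $\mathbb W$ | $p$ | $d(k,T)$ | Budget at which $d(k,T)\asymp T^{-1/2}$ |
|---|---|---|---|
| $\ell_\infty$ ball | $1$ | $T^{-1}$ | faster without communication |
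| $\ell_2$ ball | $\frac{n+1}2$ | $T^{-\frac2{n+1}}k^{-\frac{n-1}{n+1}}$ | $T^{\frac{n-3}{2n-2}}$, for $n\ge3$ |
| $\ell_1$ ball | $n$ | $T^{-\frac1n}k^{-\frac{n-1}n}$ | $T^{\frac{n-2}{2n-2}}$ |

The centralized bounds of [5] group the two polytopes together. Under limited communication, the box is the easiest of the three sets and the $\ell_1$ ball is the hardest.

## VI. Conclusions and Future Directions

This paper characterizes, up to logarithms, the tradeoff between samples, bits and accuracy for convexly coupled disturbances. Local triggering followed by ordinary SME is nearly optimal. Open problems include 1) removing the logarithmic gap; 2) finding the dependence on dimension, which our constants do not track; 3) lower bounds for other sensing patterns; and 4) the consequences for distributed adaptive control.

## Appendix

### List of Contents

- Appendix A collects geometric facts.
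- Appendix B proves Theorem 1.
- Appendices C and D prove Theorems 3 and 2, respectively.
- Appendix E proves Theorem 4.
- Appendix F proves the corollaries.

### A. Geometry of the Sets $\mathbb W_v$

**Lemma 1.** *Let $0<\beta<1$ and $U_i=\{e_i\le\beta\}$. Let $A$ be the $i$-th marginal density of $\nu$.*

*(i) The sets $D_\beta$ and $U_i$ are symmetric convex bodies, and $D^i_\beta\subseteq U_i$. For $v\in D_\beta$ and $s\in[0,1]$, we have $q(sv)\le ns\beta$. If $\beta\le c$, then $q=\beta$ on $\partial D_\beta$.*

*(ii) For convex $K\subseteq\mathbb R^{n_i}$ and $a>0$,*
$$\nu\{x^i+aU_i\not\subseteq K\}\le C_a\big(\beta+\nu\{x^i\notin K\}\big).$$

*(iii) Let $v\in D_\beta$, $0<\lambda<1$ and $K=\mathbb W_v^i$. Let $A'$ be the $i$-th marginal density of the restriction of $\nu$ to $\mathbb W_{\lambda v}$. Then*
$$A'\ge(1-n\lambda)A\ \text{ on }K,\qquad\int_{K^c}A'\ge(1-n\lambda)\int_{K^c}A.$$

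*Proof.* (i) The set $\{(x,v):x\in\mathbb W,\ x^i\in\mathbb W^i_v\}$ is compact and convex. By Brunn's principle, $(1-q_i)^{1/n}$ is concave on $\{v:\mathbb W_v\ne\emptyset\}$. The same argument applies to $e_i$. This gives convexity of the sublevel sets and $(1-q_i(sv))^{1/n}\ge1-s\beta$.

The sublevel sets have interior because $\mathbb W_v\supseteq(1-C\|v\|)\mathbb W$ for small $v$. Contracting $\mathbb W$ toward an extreme point in direction $y$ shows $e_i(y)\ge c\min\{1,\|y\|\}^n$. For small $\beta$, the set $D_\beta$ therefore lies in the interior of the domain of concavity, where $q$ is continuous.

(ii) Contracting the fiber of $\mathbb W$ over $y$ toward a point over $y'\in\mathbb W^i$ gives
$$A((1-s)y+sy')\ge(1-s)^{n-n_i}A(y).\tag{6}$$
The set $aU_i$ lies in a parallelotope with vertices in $anU_i$. Since $K$ is convex, it suffices to treat each vertex $y$. By (6) with $s=1/2$,
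$$\nu\{x^i+y\notin K\}\le\nu\{x^i+2y\notin\mathbb W^i\}+2^n\nu\{x^i\notin K\}.$$
Next, contract each chord of $\mathbb W^i$ parallel to $y$ by $1/2$ toward its forward endpoint. By (6),
$$\nu\{x^i+2y\notin\mathbb W^i\}\le2^n\nu\{x^i+y\notin\mathbb W^i\}.$$
A bounded number of halvings brings $y$ into $U_i$, which proves (ii).

(iii) Let $\pi$ be the metric projection onto $K$, and set $\Lambda(y)=(1-\lambda)y+\lambda\pi(y)$. Since $(1-\lambda)\mathbb W+\lambda\mathbb W_v\subseteq\mathbb W_{\lambda v}$, we have $A'(\Lambda(y))\ge(1-\lambda)^{n-n_i}A(y)$. The map $\Lambda$ fixes $K$ and sends $K^c$ into $K^c$. Monotonicity of $\pi$ gives $\|\Lambda(y)-\Lambda(y')\|\ge(1-\lambda)\|y-y'\|$. Thus $\Lambda$ is injective with Jacobian at least $(1-\lambda)^{n_i}$, and both inequalities follow. ∎

### B. Proof of Theorem 1

**Lemma 2.** *Let $K$ be $\mathbb W$ or the cylinder $\{x:x^i\in\mathbb W^i\}$, and fix a Borel set $S\subseteq\mathbb W$. Let $\Gamma$ consist of the matrices $\gamma$ with $\|\gamma\|_F\le2b_\theta$ such that, for some unit vector $\zeta$,*
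$$\nu\{x\in S:x\pm\sigma_z\gamma\zeta\notin K\}\ge C_2\log T/T.$$
*If $C_2$ is large, then with probability at least $1-T^{-2}$, every $\gamma\in\Gamma$ has a time $t<T$ with $w_t\in S$ and ${\rm dist}(w_t-\gamma z_t,K)>T^{-2}$.*

*Proof.* Put $\delta=T^{-2}$ and $K'=K+2\delta\mathbb B$, and fix $\gamma\in\Gamma$. Replacing $K$ by $K'$ reduces the displayed measure by at most $C\delta$.

If $x\in S$ and $x\pm\sigma_z\gamma\zeta\notin K'$, separation gives a vector $g$ with
$$g^\top x+\sigma_z\|\gamma^\top g\|>\sup_{y\in K'}g^\top y.$$
Hence $x-\gamma z\notin K'$ whenever $-g^\top\gamma z\ge\sigma_z\|\gamma^\top g\|$. Since $w_{t+m}$ is independent of $\mathcal F_{t+m}$, Assumption 2 yields
$$\mathbb P(w_{t+m}\in S,\ w_{t+m}-\gamma z_{t+m}\notin K'\mid\mathcal F_t)\ge cC_2\log T/T.$$
Use times spaced $m+1$ apart. The probability that none of these events occurs is at most $T^{-cC_2}$. A union bound over a $(\delta/b_z)$-net of $\Gamma$, of size at most $T^C$, completes the proof. ∎

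The rounding allowance makes the protocol sound. It exchanges $O(\ell)$ samples with $O(\log T)$ bits each, so a large $C_1$ meets the budget. The range of $k$ ensures $\ell\ge C\log T$ and $\beta\le c$. We prove (3) in three steps.

**Step 1: The trigger captures a fixed set.** Apply Lemma 2 to each cylinder, with $S=\mathbb W$. It gives $\sigma_z(\tilde\theta^i-\theta^{*i})\mathbb B\subseteq U_i$, and hence $\tilde w^i_t-w^i_t\in(b_z/\sigma_z)U_i$ for all $t$. Now define
$$S=\{x\in\mathbb W:\ x^i+2U_i\not\subseteq K_i\text{ for some }i\}.$$
Every time with $w_t\in S$ triggers some agent.

Conversely, a trigger at agent $i$ implies $w_t^i+2a_0U_i\not\subseteq K_i$. These latter events are independent over time. They have probability at most $C\beta$ by Lemma 1(ii), because $\nu\{x^i\notin K_i\}\le|V|\beta$. By Chernoff's bound, no agent reaches its announcement limit, except with probability $Ne^{-c\ell}$. Thus all times with $w_t\in S$ are exchanged.

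**Step 2: The captured set is informative in every direction.** We claim that, for $v\in\partial D_\beta$ and $0<\lambda\le1$,
$$\nu\{x\in S:x\pm\lambda v\notin\mathbb W\}\ge\lambda\beta/8.\tag{7}$$
Choose $\bar v\in V$ with $\bar v-v\in\frac1{4n}D_\beta$, and choose $i$ with $q_i(\bar v)=\beta$. Convexity gives
$$\mathbb W^i_{2v}\cap\mathbb W^i_{2(\bar v-v)}\subseteq\mathbb W^i_{\bar v}.$$
Also $q_i(2(\bar v-v))\le\beta/2$ by Lemma 1(i). Therefore the set
$$Y=\{x\in\mathbb W:\ x^i\notin\mathbb W^i_{\bar v},\ x^i\notin\mathbb W^i_{2v}\}$$
has $\nu(Y)\ge\beta/2$.

Consider a chord of $\mathbb W$ parallel to $v$, of length $L$, that contains some $x\in Y$. Every point of $Y$ on it is within $2\|v\|$ of an endpoint. So $Y$ occupies length at most $\min\{4\|v\|,L\}$.

Take the end segment of length $\min\{\lambda\|v\|,L\}$ at the endpoint nearest $x$. Its interior points $x'$ satisfy $x'\pm\lambda v\notin\mathbb W$. They also lie in $S$, because $x^i\in x'^i+2U_i$ and $x^i\notin K_i$. Integrating over chords proves (7).

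**Step 3: Conclusion.** Take $\lambda=8C_2\log T/\ell\le1$. Suppose $\gamma=\theta-\theta^*$ with $\theta\in\mathcal P$, and $\sigma_z\gamma\zeta\notin\lambda D_\beta$ for some unit $\zeta$. By (7), $\gamma$ belongs to the set $\Gamma$ of Lemma 2 for $K=\mathbb W$. Some exchanged residual is then farther than $T^{-2}$ from $\mathbb W$, so $\theta\notin\hat\Theta$. Since $D_\beta\subseteq D_{k/T}$, this proves (3). The failure probabilities sum to at most $1/T$. ∎

### C. Proof of Theorem 3

In Steps 1 and 2, the law of $X$ is any mixture of two admissible densities.

**Step 1: A Poincaré inequality for block updates.**

**Lemma 3.** *Let $\varphi$ be bounded, and let each $\varphi_i$ be a function of $x^{-i}$ only. Let $\Phi(s)$ be $|s|$, $s^2$, or $\min\{s^2,\tau|s|\}$ with $\tau>0$. Then, for any median and with $C$ independent of $\tau$,*
$$\mathbb E\,\Phi(\varphi-{\rm med}\,\varphi)\le C\sum_i\mathbb E\,\Phi(\varphi-\varphi_i).$$

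*Proof.* Put $G=\sum_i|\varphi-\varphi_i|$ and fix an admissible body $K$. Let $\rho(x)=1-\|x\|_K$, where $\|\cdot\|_K$ is the gauge of $K$. Let $I_x$ be the axis-parallel cube centered at $x$ with half-side $r_0\rho(x)/2$. On $I_x$, the function $\rho$ lies between $\rho(x)/2$ and $3\rho(x)/2$. Denote averages over $I_x$ by $\bar\varphi(x)$ and $\bar G(x)$. Fubini's theorem gives $\int_K\bar G\le C\int_KG$.

Move between two independent uniform points of $I_x$ one block at a time. Every intermediate point is uniform, so the average of $|\varphi-\bar\varphi(x)|$ over $I_x$ is at most $2\bar G(x)$. If $\|x-x'\|_\infty\le r_0\rho(x)/8$, then $I_x\cap I_{x'}$ fills a constant fraction of both cubes. Hence
$$|\bar\varphi(x)-\bar\varphi(x')|\le C\big(\bar G(x)+\bar G(x')\big).\tag{8}$$
For these $x'$, we also have $x\in I_{x'}$. Bound $|\varphi(x)-\bar\varphi(x)|$ by $|\varphi(x)-\bar\varphi(x')|$ plus (8), average over $x'$, and integrate over $x$. Fubini's theorem yields
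$$\int_K|\varphi-\bar\varphi|\le C\int_KG.$$

Next let $J=|\bar\varphi-\bar\varphi(0)|$, $\alpha=r_0/(8R_0)$ and $\Lambda(x)=(1-\alpha\rho(x))x$. The map $\Lambda$ is injective, and (8) applies with $x'=\Lambda(x)$. Its Jacobian is $(1-\alpha\rho)^{n-1}(1+\alpha-2\alpha\rho)$. This is at least $1+\alpha/2$ when $\rho$ is below a constant $\rho_0$. Thus
$$\int_{K\cap\{\rho<\rho_0\}}J\le(1+\alpha/2)^{-1}\int_KJ+C\int_KG.$$
On $\{\rho\ge\rho_0\}$, boundedly many applications of (8) along the segment to $0$ give $J\le C\int_KG$. Combining these bounds,
$$\int_K|\varphi-\bar\varphi(0)|\le C\int_KG.$$
The value $\bar\varphi(0)$ does not depend on $K$. The inequality therefore passes to admissible densities and their mixtures. Medians minimize absolute deviation, so the case $\Phi(s)=|s|$ follows.

For the other cases, assume ${\rm med}\,\varphi=0$ and let $\Psi(s)={\rm sign}(s)\Phi(s)$. Fix $0<\varepsilon<1$. Treating $|s-s'|\le\varepsilon|s|$ and its complement separately gives
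$$|\Psi(s)-\Psi(s')|\le3\varepsilon\Phi(s)+5\varepsilon^{-2}\Phi(s-s').$$
Apply the first case to $\Psi(\varphi)$ and $\Psi(\varphi_i)$. For a small constant $\varepsilon$, the first term is absorbed into the left side. ∎

**Step 2: Additive minorants of product functions.**

**Lemma 4.** *Let $g(x)=\prod_ig_i(x^i)$ with bounded $g_i\ge0$, and put*
$$\mathcal E(g)=\sum_i\mathbb E\,{\rm Var}\big(\sqrt{g(X)}\mid X^{-i}\big).$$
*There is an additive function $a\le g$ on all of $\mathbb R^n$ with $|a_i|\le C\,\mathbb Eg$ and $\mathbb E(g-a)\le C\mathcal E(g)$.*

*Proof.* If $\mathcal E(g)\ge c\,\mathbb Eg$, take $a=0$. Otherwise normalize $\mathbb Eg=1$, so that $\mathcal E=\mathcal E(g)$ is small. Lemma 3 gives
$$\mathbb E(\sqrt g-1)^2\le2\,{\rm Var}\sqrt g\le C\mathcal E.$$
In particular $\mathbb P(g<1/2)\le C\mathcal E$. The smallest median $c_i$ of $\log g_i$ is therefore finite. Let $\psi_i$ be $\log g_i-c_i$ clipped to $[-1,1]$.

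Obtain $X'$ by resampling block $i$ given $X^{-i}$. If both $g(X)$ and $g(X')$ are at least $1/2$, then
$$|\psi_i(X^i)-\psi_i(X'^i)|\le|\log g(X)-\log g(X')|\le3\big|\sqrt{g(X)}-\sqrt{g(X')}\big|.$$
The complementary event has probability at most $C\mathcal E$. Thus $\mathbb E\,{\rm Var}(\psi_i\mid X^{-i})\le C\mathcal E$. Apply Lemma 3 to $\varphi=\psi_i$, with $\varphi_i=\mathbb E[\psi_i\mid X^{-i}]$ and $\varphi_j=\varphi$ for $j\ne i$. It gives $\mathbb E\psi_i^2\le C\mathcal E$.

Set $M=\exp(\sum_ic_i)$ and
$$a=M\Big(1+\sum_i\psi_i-N\sum_i\psi_i^2\Big).$$
If every $\psi_i>-1$, then $g\ge M\exp(\sum_i\psi_i)\ge a$. If some $\psi_i=-1$, then $a<0$. Hence $a\le g$ everywhere. The bracket has mean at least $1/2$, so $M\le2$.

On the event $\Omega=\{|\psi_i|<1\text{ for all }i\}$, we have $g=M\exp(\sum_i\psi_i)$, and so $g-a\le C\sum_i\psi_i^2$. Off $\Omega$, use $g-a\le2(\sqrt g-1)^2+C$ and $\mathbb P(\Omega^c)\le C\mathcal E$. Taking expectations proves the lemma. ∎

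**Step 3: An additive sandwich for protocols.** Fix the protocol's randomness and a set of accepting transcripts. Fix $s\in[0,1]$, and draw the $X_t$ independently from $R_t=(1-s)P_t+sQ_t$. Let $F_t(x)$ be the acceptance probability when $X_t$ is replaced by $x$.

**Claim 1.** *There are additive functions $a_t,b_t$, with $|a_{t,i}|\le C$ and $0\le b_{t,i}\le C$, such that*
$$a_t\le F_t\le a_t+b_t\ \text{ on }\mathbb R^n,\qquad\sum_t\mathbb E\,b_t(X_t)\le Ck.$$

*Proof.* Let $i_t$ be independent uniform agent indices, and put $Z_t=(i_t,X_t^{-i_t})$. Let $\Pi$ be the transcript. Given $Z=(Z_t)_t$, the samples remain independent, so
$$\sum_tI(X_t;\Pi\mid Z)\le I(X;\Pi\mid Z)\le k\log2.\tag{9}$$

Let $g_{t,\pi}(x)$ be the probability of transcript $\pi$ given $Z_{-t}=(Z_{t'})_{t'\ne t}$, when $X_t$ is replaced by $x$. The inputs producing $\pi$ form a product set across agents. Given $Z_{-t}$, each other sample has only one random block, so the agents' remaining data are independent. Thus $g_{t,\pi}$ is a product function of $x$.

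Relative entropy dominates $H^2$. Conditioning on $i_t$ therefore gives
$$I(X_t;\Pi\mid Z)\ge\frac1N\,\mathbb E\sum_\pi\mathcal E(g_{t,\pi}).\tag{10}$$
Apply Lemma 4 to each $g_{t,\pi}$. Sum the minorants over accepting transcripts and average over $Z_{-t}$, obtaining $a_t\le F_t$. The rejecting transcripts similarly give $a_t'\le1-F_t$. The components of both functions are bounded because $\sum_\pi g_{t,\pi}=1$.

The function $b_t=1-a_t-a_t'$ is additive and nonnegative on all of $\mathbb R^n$. Its components can be made nonnegative by redistributing constants. Finally, Lemma 4, (9) and (10) give $\sum_t\mathbb Eb_t\le Ck$. ∎

**Step 4: Interpolation.** Write $\mu$ for the middle sum in (5), and $\chi$ for the sum of squared Hellinger distances. The derivative of the acceptance probability in $s$ is
$$\sum_t\int F_t\,(Q_t-P_t).$$
Let $G_{t,i}=\{\Delta_t^i\le2\lambda P_t^i\}$. On this set $R_t^i\ge P_t^i/2$, while $\sum_{t,i}\int_{G_{t,i}^c}\Delta_t^i\le2\mu$. By Claim 1, the non-additive part contributes at most
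$$\sum_t\Big|\int(F_t-a_t)(Q_t-P_t)\Big|\le\sum_{t,i}\int b_{t,i}\Delta^i_t\le C(k\lambda+\mu).\tag{11}$$

For the additive part, put $\bar a_{t,i}=a_{t,i}-{\rm med}\,a_{t,i}$. Then
$$\int a_t(Q_t-P_t)=\sum_i\int\bar a_{t,i}(Q^i_t-P^i_t).$$
The sets $G_{t,i}^c$ contribute at most $C\mu$ in total. The integral over $G_{t,i}$ equals $\mathbb E[\bar a_{t,i}\xi_{t,i}]$, where
$$\xi_{t,i}=\mathbf 1_{G_{t,i}}\frac{Q^i_t-P^i_t}{R^i_t},\qquad|\xi_{t,i}|\le4\lambda,\qquad\mathbb E\xi_{t,i}^2\le CH^2(P^i_t,Q^i_t),$$
with the convention $0/0=0$.

Let $\Phi(y)=\min\{y^2,\tau|y|\}$. Apply Lemma 3 to $\varphi=a_{t,i}$, with $\varphi_i=\mathbb EF_t-\sum_{j\ne i}a_{t,j}$ and $\varphi_j=\varphi$ for $j\ne i$. Since $\varphi-\varphi_i=(F_t-\mathbb EF_t)-(F_t-a_t)$,
$$\mathbb E\,\Phi(\bar a_{t,i})\le C({\rm Var}\,F_t+\tau\,\mathbb Eb_t).$$
Splitting according to whether $|\bar a_{t,i}|\le\tau$ gives
$$|\bar a_{t,i}\xi_{t,i}|\le\frac{4\lambda}\tau\Phi(\bar a_{t,i})+\frac\tau\lambda\xi_{t,i}^2.$$
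The variables $F_t(X_t)-\mathbb EF_t$ are projections of the acceptance indicator onto mutually orthogonal subspaces. Hence $\sum_t{\rm Var}\,F_t\le1$, and
$$\sum_{t,i}\mathbb E|\bar a_{t,i}\xi_{t,i}|\le C\Big(\frac\lambda\tau+k\lambda+\frac{\tau\chi}\lambda\Big).$$
The infimum over $\tau$ is at most $C(k\lambda+\sqrt\chi)$. Adding (11) and integrating over $s$ proves (5). ∎

### D. Proof of Theorem 2

**Step 1: Reduction to independent samples.** In network (a), condition on $u$ and $\eta$. In network (b), condition on $u$ and $Y=w+\eta$. This fixes the states and gives $\eta^i=Y^i-w^i$.

In both cases, agent $i$'s record is now a function of $w^i$. The $w_t$ are conditionally independent, with densities $P_t$ uniformly comparable to $\mathbf 1_{\mathbb W}$. Indeed, $P_t=f$ in (a), and $P_t(x)\propto f(x)e^{-\|Y_t-x\|_1}$ in (b).

**Step 2: Removing a layer and repairing the marginals.** Let $\beta=k/T$, let $v$ be a longest vector in $D_\beta$, and let $\lambda=c_0/k$ with $c_0$ small. Drop the index $t$, and set $\tilde P=P\mathbf 1_{\mathbb W_{\lambda v}}$.

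Define $\rho_i=(P^i-\tilde P^i)/\tilde P^i$ on $\mathbb W^i_v$. On the complement, let $\rho_i$ be the constant for which $\rho_i\tilde P^i$ and $P^i-\tilde P^i$ have the same integral there. We again take $0/0=0$. Lemma 1(iii) gives $0\le\rho_i\le C\lambda$. Moreover, $\int\rho_i\tilde P^i=1-\int\tilde P$ for every $i$.

The normalization of $\tilde P$ is admissible. Let $a=\sum_ia_i$ have bounded components with medians $c_i$. Lemma 3, applied to $\varphi=a_i$ and $\varphi_i=-\sum_{j\ne i}a_j$, gives
$$\int|a_i-c_i|\tilde P\le C\int|a|\tilde P.$$
It follows that $|\sum_ic_i|\le C\int|a|\tilde P$. Since the measures $\rho_i\tilde P^i$ have equal mass,
$$\Big|\sum_i\int a_i\rho_i\tilde P^i\Big|\le C\lambda\int|a|\tilde P.$$
By the Hahn–Banach theorem, there is a function $\kappa$ with $|\kappa|\le C\lambda$ such that $\kappa\tilde P$ has marginals $\rho_i\tilde P^i$.

Thus $Q=(1+\kappa)\tilde P$ is an admissible probability density on $\mathbb W_{\lambda v}$, and $Q^i=P^i$ on $\mathbb W_v^i$. Also $|P-Q|\le C\lambda P+(P-\tilde P)$. Lemma 1(iii) and $q_i(v)\le\beta$ now give
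$$\int(\Delta^i-C\lambda P^i)_+\le C\lambda\beta,\qquad H^2(P^i,Q^i)\le\int|P^i-Q^i|\le C\lambda\beta.$$

**Step 3: Using soundness.** By Theorem 3, any $(k+1)$-bit protocol distinguishes $\prod_tP_t$ from $\prod_tQ_t$ with advantage at most $C(c_0+\sqrt{c_0})\le0.1$.

Under $\prod_tQ_t$, both $w_t$ and $w_t-\lambda vu_t$ lie in $\mathbb W$. The records are therefore consistent with both $b^*$ and $b^*+\lambda v$. Choose $i$ with $\|v^i\|\ge\|v\|/\sqrt N$. Soundness forces
$${\rm diam}(\hat\Theta^i)\ge\lambda\|v^i\|\ge c\,d(k,T).$$
Agent $i$ can report whether this holds with one additional bit. Hence it holds with probability at least $0.9$ under $\prod_tP_t$. Averaging over the conditioning completes the proof. ∎

### E. Proof of Theorem 4

**Step 1: Upper bound.** Agent $i$ maximizes $\prod_tf^i(x^i_{t+1}-\theta^iz_t)$ over a $T^{-4}$-net of $\mathcal P^i$. It broadcasts the maximizer $\check\theta^i$ using $O(\log T)$ bits. For a net point, put $\gamma=\theta^i-\theta^{*i}$ and $L_t=f^i(w^i_t-\gamma z_t)/f^i(w^i_t)$.

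We have $\|f(\cdot-v)-f\|_1\le C\|v\|$. At the net point nearest the truth, it follows that $\mathbb E\sum_t(1-L_t)_+\le CT^{-3}$. Thus $\prod_tL_t\ge1/2$ there, except with probability $CT^{-3}$.

At each net point, $\prod_t\sqrt{L_t}\,e^{h_i(\gamma z_t)}$ has expectation at most one, where factors with $L_t=0$ are set to zero. By Markov's inequality and a union bound, the maximizer satisfies
$$\sum_th_i(\gamma z_t)\le C\log T,$$
except with probability $CT^{-3}$.

Assumption 2, Azuma's inequality and a net of constant mesh give $\sum_t(\zeta^\top z_t)_+\ge cT$ for all unit $\zeta$, except with probability $Ce^{-cT}$. Comparing support functions, $c\mathbb B\subseteq T^{-1}\sum_t[0,1]z_t$. Convexity of $h_i$ then gives $h_i(c\gamma\zeta)\le C\log T/T$ for every unit $\zeta$. Consequently,
$$(\check\theta^i-\theta^{*i})\mathbb B\subseteq(C\log T)E_i.$$

Run the protocol of Theorem 1 with the remaining bits. Choose $\hat\theta\in\hat\Theta$ to minimize the least $s$ such that $(\hat\theta^i-\check\theta^i)\mathbb B\subseteq sE_i$ for all $i$. Since $\theta^*$ is feasible, $(\hat\theta^i-\theta^{*i})\mathbb B\subseteq(C\log T)E_i$. Together with (3), this proves (i).

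**Step 2: Lower bound.** Let $v_0$ attain $r(k,T)$. Put $\beta=k/T$, $v=kv_0$ and $\lambda=c_0/k$. Compare $b^*$ with $b^*+\lambda v$. Given the inputs, the records are the same local functions of independent samples from $P_t=f$ or from $Q_t=f(\cdot-\lambda vu_t)$.

With $Z=\mathbb W\setminus\mathbb W_{\lambda v}$, the Lipschitz condition gives
$$|P_t-Q_t|\le C(\mathbf 1_Z+\mathbf 1_{Z+\lambda vu_t}+\lambda\mathbf 1_{\mathbb W}).$$
By Lemma 1(iii), $\Delta_t^i\le C\lambda(P^i_t+Q^i_t)+\varepsilon_{t,i}$ for some $\varepsilon_{t,i}\ge0$ of integral at most $C\lambda\beta$. Using $Q^i_t\le P^i_t+\Delta^i_t$, we obtain
$$\int(\Delta^i_t-C\lambda P^i_t)_+\le C\lambda\beta.$$
Also $H^2(P^i_t,Q^i_t)\le2h_i(c_0u_tv_0^i)\le2c_0/T$.

For small $c_0$, Theorem 3 limits the advantage of every $(k+1)$-bit test to $0.1$. Let an agent with $\|v_0^i\|\ge\|v_0\|/\sqrt N$ report which parameter is closer to its estimate. This test errs with probability at least $0.45$ under one hypothesis. On that event, the estimation error is at least $c_0\|v_0^i\|/2$. ∎

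### F. Proofs of the Corollaries

**Corollary 1.** In case (i), repeat the proof of Lemma 2 for agent $i$'s rows on the sphere $\|\gamma\|_F=M/T$. The relevant measure is at least $cM/T$. We may take $\delta=c'M/T$ for a small constant $c'$, so the net has constant size. Local SME excludes the entire sphere except with probability $Ce^{-cM}$. Convexity of $\Theta^i_{\rm loc}$ proves (i).

For (ii), the function $1-(1-e_i)^{1/n}$ is convex and even near $0$, and is comparable to $e_i$. Its directional derivative at $0$ is a seminorm that minorizes it. If (i) fails, this seminorm has a kernel for some $i$. Thus $e_i(sy)=o(s)$ for some $y\ne0$. Let $v$ equal $y$ in block $i$ and zero elsewhere.

Consider chords parallel to $v$ through the interior of $\mathbb W$. On each chord, the points with $x^j\notin\mathbb W_{sv}^j$ lie within $s\|v\|$ of an endpoint. If that endpoint projects into the interior of $\mathbb W^j$, there are no such points near it for small $s$, because $\mathbb W^j_{sv}\supseteq(1-Cs\|v\|)\mathbb W^j$.

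For $j\ne i$, both endpoints project into the interior, since $x^j$ is constant on the chord. For $j=i$, this holds for almost every chord, since otherwise Fatou's lemma would give $\liminf_{s\downarrow0}e_i(sy)/s>0$. Dominated convergence now gives $q(sv)=o(s)$.

Take $\beta=q(sv)>0$ with $s$ small. For large $T$,
$$T\,d(\lceil\beta T\rceil,T)\ge\frac{s\|v\|}{2q(sv)}.$$
The right side can be made arbitrarily large, so Theorem 2 proves (ii). ∎

**Corollary 2.** For small $v$, the inclusion $\mathbb W_v\supseteq(1-C\|v\|)\mathbb W$ gives $q(v)\le C\|v\|^p$. Conversely, consider chords of $\mathbb W^i$ parallel to $y$ that meet a fixed interior ball. A point at small distance $s$ from an endpoint has distance at least $cs$ from the boundary. Integration gives $e_i(y)\ge c\|y\|^p$. Hence $q(v)\asymp\|v\|^p$ near $0$, which proves the formula for $d$.

A shift by $y$ changes the mean of a bounded vector by $y$, so $h_i(y)\ge c\|y\|^2$. For an upper bound, write $s={\rm dist}(x,\partial\mathbb W^i)$. The concave function $\log f^i$ has bounded oscillation on $x+(s/2)\mathbb B$. It is therefore $C/s$-Lipschitz on $x+(s/4)\mathbb B$. Splitting the Hellinger integral at $s=4\|y\|$ gives, for small $y$,
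$$h_i(y)\le C\|y\|^p+C\|y\|^2\int_{\|y\|}^{C}s^{p-3}\,ds.$$
Thus $E_i\subseteq CT^{-1/2}\mathbb B$. Also, $E_i$ contains a ball of radius $cT^{-1/p}$ if $p<2$, and of radius $c(T\log T)^{-1/2}$ if $p\ge2$. Since $d(k,T)\le CT^{-1/p}$, the formula for $r$ follows. ∎
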